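# Identifying multicollinear groups of variables through Smoothed Ordered Weighted ℓ₁-norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sankaran, Bach and Bhattacharyya proved that regression with the smoothed ordered weighted ℓ₁-norm (SOWL) ties two variables whose correlation is close enough to one. We extend this grouping theorem to near-dependencies among any number of selected variables, and we prove a converse. Both results hold for every design.

Suppose that the estimator forms $K$ groups, and let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the Gram matrix of the selected columns. If weights with smallest gap $C$ are randomly perturbed, then $\sum_{l\le K}1/\nu_l$ has expectation $O(\|y\|_2^2/(\lambda^2C))$, as does the sum of the variance inflation factors of the groups. This bound is optimal up to an absolute constant. Under Gaussian noise, we bound $\sum_{l>K}\nu_l$ by a quantity linear in the gaps. The number of groups therefore lies between two numerical ranks of the selected columns. Both results carry over to OWL and SLOPE.

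## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ have unit columns $x_i$, and put $\rho_{ij}=x_i^\top x_j$. For weights $c_1>\dots>c_d>0$, let $\Gamma_c(\eta)=\sum_kc_k\eta_{(k)}$, where $\eta_{(k)}$ is the $k$-th largest entry of $\eta$. The SOWL norm and estimator of [1] are

$$\Omega_{\mathcal S}(w)=\frac12\min_{\eta\ge0}\Big\{\sum_i\frac{w_i^2}{\eta_i}+\Gamma_c(\eta)\Big\},\qquad \hat w\in\arg\min_w\ \frac12\|y-Xw\|_2^2+\lambda\Omega_{\mathcal S}(w).\tag{1}$$

The groups are the level sets of the optimal $\hat\eta$. With $C=\min_{k<d}(c_k-c_{k+1})$, the grouping theorem [1, Theorem 5.1] states that

$$\lambda>\frac{\|y\|_2}{\sqrt C}\,(4-4\rho_{ij}^2)^{1/4}\quad\Longrightarrow\quad\hat\eta_i=\hat\eta_j.\tag{2}$$

This does not cover columns that are nearly dependent while no two of them are strongly correlated. It also gives no reason to believe that tied variables are related. We improve it in three ways.

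1. **From pairs to arbitrary dependencies.** Theorem 5.1 bounds the multiple correlation of each selected group with all the other groups. It covers exponentially many possible dependencies at once, with no loss depending on their number or length.
2. **A smaller threshold.** For separate selected groups, the factor $(1-\rho^2)^{1/4}$ in (2) becomes $(1-\rho^2)^{1/2}$ (Corollary 5.2). Equivalently, the range of $1-\rho^2$ covered is linear in $\lambda^2C/\|y\|_2^2$, whereas in (2) it is quadratic.
3. **A converse.** Theorem 5.3 bounds the distance from the selected columns to the span of the fitted groups. It gives exact identification of correlated classes among the selected variables, with no irrepresentability condition and no separation of the true coefficients (Corollary 5.5).

The first two results hold with high probability over a random perturbation of the weights, at each fixed $\lambda$. They allow a dependency to be removed either by a tie or by dropping a variable. For a single pair, they therefore do not replace the deterministic statement (2). Section 6 shows that Theorem 5.1 fails without the perturbation, and that our bounds are sharp, in the case of the converse up to a factor $\sqrt{\log d}$.

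## 2 Notation

Write $\mathcal W=\{c:c_1>\dots>c_d>0\}$ and $c_{d+1}=0$. Let $D(\eta)$ be the diagonal matrix with diagonal $\eta$. Minimizing (1) over $w$ for fixed $\eta$ leaves $\lambda/2$ times the convex problem

$$V(c)=\min_{\eta\ge0}\ J(\eta)+\Gamma_c(\eta),\qquad J(\eta)=y^\top M(\eta)^{-1}y,\qquad M(\eta)=\lambda I+XD(\eta)X^\top.\tag{3}$$

Its minimizers form a nonempty compact convex set, and $\hat\eta$ denotes the one of least Euclidean norm. By the Tarski–Seidenberg theorem, $\hat\eta$ is a semialgebraic, and hence measurable, function of $(c,y)$. Put

$$M=M(\hat\eta),\qquad u=M^{-1}y,\qquad\theta_i=x_i^\top u.$$

Then $\hat w_i=\hat\eta_i\theta_i$ and $y-X\hat w=\lambda u$. The operator norm of $M$ is written $\|M\|$.

Let $\delta_1>\dots>\delta_K$ be the positive values of $\hat\eta$. Their level sets $\mathcal G_1,\dots,\mathcal G_K$ are the *groups*, and the union $S$ of the groups is the *selected set*. We call $|S|-K$ the *number of ties*. Group $j$ has $m_j$ elements, which occupy an interval $I_j$ of ranks. Define

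$$A_j=\sum_{k\in I_j}c_k,\qquad z_j=\sum_{i\in\mathcal G_j}\theta_ix_i=\frac{X_{\mathcal G_j}\hat w_{\mathcal G_j}}{\delta_j},\qquad Z=[z_1,\dots,z_K].$$

Let $h_j$ be the distance from $z_j$ to the span of the other columns of $Z$. The *multiple correlation* $R_j\ge0$ of group $j$ with the other groups is given by $1-R_j^2=h_j^2/\|z_j\|_2^2$. Its *variance inflation factor* is $1/(1-R_j^2)$. Finally, $\nu_1\ge\dots\ge\nu_{|S|}$ are the eigenvalues of $X_S^\top X_S$. We set $1/0=\infty$.

## 3 Related Work: Grouping by OSCAR, OWL, and SOWL

**Pairwise conditions.** Bondell and Reich [2] gave a correlation threshold for ties under OSCAR. Figueiredo and Nowak [3] extended it to the OWL norm $\Gamma_c(|w|)$, which is also the SLOPE penalty [4]. Their condition is $\|y\|_2(2-2\rho_{ij}\operatorname{sign}(\hat w_i\hat w_j))^{1/2}<\lambda C$. Statement (2) is the counterpart for SOWL, which belongs to the family of relaxations in [5]. All these conditions concern two columns and require $1-|\rho_{ij}|$ to be of order $C^2$.

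**Rank and patterns.** The closest result involving many columns is due to Kremer et al. [6] and Schneider and Tardivel [7]. When SLOPE solutions are unique, they have at most $\operatorname{rank}(X)$ nonzero clusters. This detects exact dependencies only, and is empty for a design of full column rank. Our results give a quantitative version and a lower bound. Bogdan et al. [8] and Hejný et al. [9] study recovery of the pattern of the true coefficients under irrepresentability conditions. Our converse makes no assumption on the mean of $y$.

**Sources of the method.** Perturbing costs to remove degeneracy is the idea behind the isolation lemma [10], and Kelner and Spielman [11] use a related perturbation for linear programs. Random penalty weights appear in the randomised Lasso [12]. Abernethy et al. [13] bound the Hessian of a randomly smoothed value function by integration by parts. The converse uses Stein's identity [14] and differentiates the fit on regions of constant pattern, as is done for degrees of freedom in [15, 16].

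## 4 SOWL - Optimality Conditions and Perturbed Weights

The first proposition collects consequences of the optimality conditions, which are essentially those of [1, Proposition 4.H].

**Proposition 4.1.** *Every minimizer of (3) has the following properties.*

1. *$\sum_{i\in T}\theta_i^2\le c_1+\dots+c_{|T|}$ for every set $T$, and $\sum_{i\in\mathcal G_j}\theta_i^2=z_j^\top u=A_j$.*
2. *If $T=\mathcal G_1\cup\dots\cup\mathcal G_j$ has $k$ elements, then $\theta_i^2\ge c_k$ for $i\in T$ and $\theta_i^2\le c_{k+1}$ for $i\notin T$.*
3. *$\Gamma_c(\hat\eta)=\Omega_{\mathcal S}(\hat w)\le\|y\|_2^2/(4\lambda)$ and $\lambda\|u\|_2\le\|y\|_2$. If $1\le|S|\le s\le d$, then $\|M\|\le\|y\|_2^2/(\lambda c_s)$.*

We perturb the weights by multiplying each gap by an independent factor.

**Definition 4.2.** *Fix $b\in\mathcal W$ and $0<\varepsilon\le1$. Let $\xi_1,\dots,\xi_d$ be independent, with density $30x^2(1-x)^2$ on $[0,1]$. The perturbed weights $c$ are defined by*

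$$c_k-c_{k+1}=(b_k-b_{k+1})(1+\varepsilon\xi_k),\qquad k=1,\dots,d.$$

*For a given $s\in\{1,\dots,d\}$, put $\gamma=\varepsilon\min_{k\le s}(b_k-b_{k+1})$.*

We have $b\le c\le(1+\varepsilon)b\le 2b$, and no gap decreases. The estimator is still an ordinary SOWL estimator, and it retains the guarantee (2).

For a finite concave function $V$ on $\mathcal W$, define its curvature in direction $v$ by

$$\mathcal D_v(c)=\liminf_{t\downarrow0}\frac{2V(c)-V(c+tv)-V(c-tv)}{t^2}\in[0,\infty].$$

**Proposition 4.3.** *Let $V$ be a finite concave function on $\mathcal W$ whose gradient, where it exists, has nonnegative and nonincreasing entries. Suppose that to each $c$ we attach, measurably, disjoint integer intervals $I_j\subseteq\{1,\dots,s\}$ and numbers $H_j\in[0,\infty]$ such that*

$$\mathcal D_v(c)\ge H_j\|v\|_1^2\quad\text{for every nonzero }v\ge0\text{ supported in }I_j.$$

*Let $c$ be the perturbed weights. Put $m_j=|I_j|$, $A_j=\sum_{k\in I_j}c_k$ and $B=(\mathbb E(c^\top\nabla V(c))^2)^{1/2}$. Then*

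$$\mathbb E\sum_jA_jH_j\le\frac{17B}{\gamma},\qquad\mathbb E\sum_jm_jA_jH_j\le\frac{\kappa B}{\gamma},$$

*where $\kappa$ is an absolute constant. The unoptimized value $\kappa=6\cdot10^4$ suffices.*

### 4.1 Proof of Proposition 4.1

*Proof.* 1. We have $\partial_iJ(\hat\eta)=-\theta_i^2$. The function $\Gamma_c$ is a maximum of linear forms, so $\Gamma_c(\hat\eta+t1_T)\le\Gamma_c(\hat\eta)+t\Gamma_c(1_T)$ for $t>0$. Optimality gives the inequality. The level $\delta_j$ can be moved slightly in either direction without changing the ranks, which gives the equality.

2\. By part 1, the inequality is tight for $T$. Subtract this equality from the inequalities for $T\setminus\{i\}$ and $T\cup\{i\}$.

3\. By part 1, $u^\top X\hat w=\sum_i\hat\eta_i\theta_i^2=\Gamma_c(\hat\eta)$. Since $(\hat w,\hat\eta)$ is a joint minimizer, $\Omega_{\mathcal S}(\hat w)=\frac12(\sum_i\hat\eta_i\theta_i^2+\Gamma_c(\hat\eta))=\Gamma_c(\hat\eta)$. Moreover,

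$$\lambda\Gamma_c(\hat\eta)=\lambda u^\top(y-\lambda u)\le\tfrac14\|y\|_2^2,\qquad\|y\|_2^2\ge\lambda^2\|u\|_2^2+2\lambda\Gamma_c(\hat\eta).$$

If $1\le|S|\le s$, then $\|u\|_2^2\ge c_s$ by part 2, and $\Gamma_c(\hat\eta)\ge c_s\|\hat\eta\|_1$. Hence $\|y\|_2^2\ge\lambda c_s(\lambda+\|\hat\eta\|_1)\ge\lambda c_s\|M\|$. □

### 4.2 Proof of Proposition 4.3

*Proof.* Let $p_k$ be the density of the $k$-th gap. The density of $c$ is $p(c)=\prod_kp_k(c_k-c_{k+1})$. It is $C^1$ and has compact support in $\mathcal W$. The scores $\psi_k=(p_k'/p_k)(c_k-c_{k+1})$ are independent and centered. The Fisher information of $\xi_k$ is $\int_0^1120(1-2x)^2dx=40$, so

$$\mathbb E\psi_k^2\le40/\gamma^2\qquad(k\le s).$$

Write $a=\nabla V(c)$, which exists almost surely. Put $\psi(v)=\sum_k(v_k-v_{k+1})\psi_k$, with $v_{d+1}=0$. We need two lemmas.

**Lemma 4.A.** *For every fixed $v$, $\mathbb E\mathcal D_v(c)\le\mathbb E[(v^\top a)\psi(v)]$.*

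*Proof.* For small $t>0$, a change of variables gives

$$\int\frac{2V(c)-V(c+tv)-V(c-tv)}{t^2}\,p(c)\,dc=\int\frac{V(c+tv)-V(c)}{t}\cdot\frac{p(c+tv)-p(c)}{t}\,dc.$$

The integrand on the left is nonnegative, so Fatou's lemma applies. Since $V$ is Lipschitz near the support of $p$, the right side tends to $\int(v^\top a)\,\partial_vp$ by dominated convergence. Finally, $\partial_vp=p\,\psi(v)$ almost everywhere. □

**Lemma 4.B.** *If $f_1\ge\dots\ge f_N\ge0$ and $U_0=0$, then*

$$\sum_{r=1}^Nf_r(U_r-U_{r-1})\le\Big(\sum_{r=1}^Nf_r\Big)\max_{1\le r\le N}\frac{|U_r|}r.$$

*Proof.* With $f_{N+1}=0$, the left side equals $\sum_r(f_r-f_{r+1})U_r$, and $\sum_rr(f_r-f_{r+1})=\sum_rf_r$. □

*Proof of Proposition 4.3 continued.* For the first bound, use the coordinate directions $e_k$. Since $c\le2b$,

$$\sum_jA_jH_j\le2\sum_{k\le s}b_k\mathcal D_{e_k}(c).$$

We have $\psi(e_k)=\psi_k-\psi_{k-1}$, with $\psi_0=0$. The sequence $f_k=b_ka_k$ is nonnegative and nonincreasing, and its sum is at most $c^\top a$. The two lemmas and the Cauchy–Schwarz inequality give

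$$\mathbb E\sum_jA_jH_j\le2\,\mathbb E\Big[(c^\top a)\max_{k\le s}\frac{|\psi_k|}k\Big]\le\frac{2B}\gamma\Big(40\sum_{k\ge1}k^{-2}\Big)^{1/2}\le\frac{17B}\gamma.$$

For the second bound we use directions at all dyadic scales. For $\ell\in\{1,2,4,\dots\}$ and $1\le r\le s/\ell$, let $Q_{\ell,r}=\{(r-1)\ell+1,\dots,r\ell\}$. Let $v_{\ell,r}$ equal $\min(i,\ell+1-i)$ at the $i$-th point of this block, and zero elsewhere. Its norms do not depend on $r$. For even $\ell$ they satisfy $\|v_{\ell,r}\|_\infty=\ell/2$ and $\|v_{\ell,r}\|_1\ge\ell^2/4$. Thus for every $\ell$, including $\ell=1$,

$$\frac{\ell^2\|v_{\ell,r}\|_\infty}{\|v_{\ell,r}\|_1^2}\le\frac8\ell.\tag{4}$$

Let $\beta_{\ell,r}$ be the average of $b$ over $Q_{\ell,\max(r-1,1)}$.

Given $I_j$, take the largest dyadic $\ell$ with $2\ell-1\le m_j$. Then $m_j<4\ell$, and $I_j$ contains a block of length $\ell$. Let $Q_{\ell,r}$ be the first such block. The interval $I_j$ has at least $\ell$ points and starts no earlier than $Q_{\ell,\max(r-1,1)}$. The average of $b$ over $I_j$ is therefore at most $\beta_{\ell,r}$, so $m_jA_j\le32\ell^2\beta_{\ell,r}$. Different intervals receive different blocks, and all curvatures are nonnegative. Hence

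$$\sum_jm_jA_jH_j\le\sum_\ell\frac{32\ell^2}{\|v_{\ell,1}\|_1^2}\sum_r\beta_{\ell,r}\mathcal D_{v_{\ell,r}}(c).\tag{5}$$

Fix $\ell$. The sequence $f_r=\beta_{\ell,r}\,v_{\ell,r}^\top a$ is nonnegative and nonincreasing. By the monotonicity of $a$ and Chebyshev's sum inequality,

$$\beta_{\ell,r}\sum_{k\in Q_{\ell,r}}a_k\le\sum_{k\in Q_{\ell,\max(r-1,1)}}b_ka_k.$$

Each block occurs at most twice on the right, so

$$\sum_rf_r\le2\|v_{\ell,1}\|_\infty\,c^\top a.\tag{6}$$

Put $U_r=\psi(v_{\ell,1}+\dots+v_{\ell,r})$. The vector in this expression is the truncation at $r\ell$ of an $\ell$-periodic sequence $\zeta$ with $|\zeta_k-\zeta_{k+1}|\le1$ and $\zeta_\ell=1$. Consequently,

$$U_r=N_r+\psi_{r\ell},\qquad N_r=\sum_{k<r\ell}(\zeta_k-\zeta_{k+1})\psi_k.$$

The sequence $(N_r)$ is a martingale. Applying Doob's $L^2$ inequality on each range $2^q\le r<2^{q+1}$ gives

$$\mathbb E\max_r\frac{N_r^2}{r^2}\le\sum_{q\ge0}4^{-q}\cdot4\cdot2^{q+1}\ell\cdot\frac{40}{\gamma^2}=16\ell\cdot\frac{40}{\gamma^2}.$$

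It follows that

$$\Big(\mathbb E\max_r\frac{U_r^2}{r^2}\Big)^{1/2}\le\Big(4\sqrt\ell+\frac\pi{\sqrt6}\Big)\frac{\sqrt{40}}\gamma\le\frac{34\sqrt\ell}\gamma.\tag{7}$$

Apply Lemmas 4.A and 4.B to each inner sum in (5). Then (4), (6), (7) and the Cauchy–Schwarz inequality yield

$$\mathbb E\sum_jm_jA_jH_j\le32\cdot8\cdot2\cdot34\,\frac B\gamma\sum_{q\ge0}2^{-q/2}\le6\cdot10^4\,\frac B\gamma.\qquad\square$$

## 5 Regularization with SOWL under Multicollinearity

Throughout this section, $X$ is any matrix with unit columns, $\lambda>0$ and $1\le s\le d$. We write $\mathcal E=\{|S|\le s\}$. For $s=d$ this event is certain, while for smaller $s$ only the first $s$ gaps enter the bounds.

**Theorem 5.1.** *Fix $y$, and let $c$ be the perturbed weights. Put $B=(\mathbb E\,\Omega_{\mathcal S}(\hat w)^2)^{1/2}$, so that $B\le\|y\|_2^2/(4\lambda)$. Then*

$$\mathbb E\Big[1_{\mathcal E}\sum_{l\le K}\frac1{\nu_l}\Big]\le\frac{34B}{\lambda\gamma},\qquad\mathbb E\Big[1_{\mathcal E}\sum_{j=1}^K\frac1{1-R_j^2}\Big]\le\frac{2\kappa B}{\lambda\gamma}.\tag{8}$$

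The next statement puts this in the form of (2).

**Corollary 5.2.** *In Theorem 5.1, take $s=d$ and $\alpha,\tau,\rho\in(0,1)$.*

1. *Suppose that $\lambda\ge3\|y\|_2\sqrt{\tau/(\alpha\gamma)}$. With probability at least $1-\alpha$, every set $T\subseteq S$ for which $X_T^\top X_T$ has an eigenvalue at most $\tau$ contains a tied variable. On the same event, the number of ties is at least $|\{l:\nu_l\le\tau\}|$.*
2. *Suppose that $\lambda\ge\|y\|_2\sqrt{\kappa(1-\rho^2)/(2\alpha\gamma)}$. With probability at least $1-\alpha$, every group has $R_j<\rho$.*

The proof of (2) in [1] excludes two correlated variables that each form a group of their own. This is the case $|T|=2$, $\tau=1-|\rho_{ij}|$ of part 1.

The converse needs no perturbation of the weights. Put $\Delta_s=\sum_{k\le s}(c_k-c_s)$.

**Theorem 5.3.** *Fix $c\in\mathcal W$, and let $y\sim\mathcal N(\mu,\sigma^2I)$ with any $\mu\in\mathbb R^n$ and $\sigma>0$. For $L>0$, let $\mathcal F=\mathcal E\cap\{\|M\|\le L\}$. Then*

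$$\mathbb E\Big[1_{\mathcal F}\sum_{l>K}\nu_l\Big]\le\mathbb E\Big[1_{\mathcal F}\sum_{i\in S}\operatorname{dist}(x_i,\operatorname{span}Z)^2\Big]\le\frac{L\Delta_s}\sigma\sqrt{\frac{\log2d}{2c_s}}.\tag{9}$$

Together, the two theorems place $K$ between two numerical ranks. Both thresholds are linear in the gap.

**Corollary 5.4.** *Let $b_k=1+(d-k)C$ with $0<C\le1$. Perturb $b$ with $\varepsilon=1$, independently of $y\sim\mathcal N(\mu,\sigma^2I)$. For $Y>0$ and $\alpha\in(0,1)$, put*

$$\tau_-=\frac{\alpha\lambda^2}{9Y^2}\,C,\qquad\tau_+=\frac{s^2Y^2\sqrt{\log2d}}{\alpha\lambda\sigma}\,C.$$

*Outside an event of probability at most $2\alpha$, the conditions $|S|\le s$ and $\|y\|_2\le Y$ imply*

$$|\{l:\nu_l>\tau_+\}|\ \le\ K\ \le\ |\{l:\nu_l>\tau_-\}|.$$

The converse also makes strong correlation necessary for a tie between selected variables, up to an explicit error probability.

**Corollary 5.5.** *In the setting of Theorem 5.3, fix $Y>0$ and a partition of the variables into classes. Assume the following.*

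1. *Every pair within a class satisfies the hypothesis of (2), with $Y$ in place of $\|y\|_2$.*
2. *Every set of at most $s$ columns from distinct classes has a Gram matrix with smallest eigenvalue at least $\phi>0$.*

*Then*

$$\mathbb P\big(|S|\le s,\ \|y\|_2\le Y,\ \text{some group is not exactly one class}\big)\le\frac{Y^2\Delta_s}{\lambda\sigma\phi}\sqrt{\frac{\log2d}{2c_s^3}}.$$

For OWL, let $\hat w$ be the least-norm minimizer of $\frac12\|y-Xw\|_2^2+\lambda\Gamma_c(|w|)$. Define the groups and their levels $\delta_j$ from $|\hat w|$, and put $z_j=\sum_{i\in\mathcal G_j}\operatorname{sign}(\hat w_i)x_i$.

**Theorem 5.6.** *For OWL, Theorem 5.1 holds with $B=(\mathbb E\,\Gamma_c(|\hat w|)^2)^{1/2}\le\|y\|_2^2/(4\lambda)$ and with both right sides divided by $2b_s$. Theorem 5.3 holds with $\mathcal F=\mathcal E$ and with right side $\lambda\Delta_s\sqrt{2\log2d}/\sigma$.*

### 5.1 Proof of Theorem 5.1

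*Proof.* The function $V$ in (3) is a minimum of affine functions of $c$, so it is concave. The decreasing rearrangement of $\hat\eta$ is a supergradient, and it equals $\nabla V(c)$ wherever the gradient exists. Proposition 4.1 then gives $c^\top\nabla V(c)=\Omega_{\mathcal S}(\hat w)$.

The following lemma shows that $V$ is strongly curved whenever a group is close to the span of the others. It requires neither uniqueness of the solution nor stability of its groups.

**Lemma 5.A.** *For every $c\in\mathcal W$ and every nonzero $v\ge0$ supported in $I_j$,*

$$\mathcal D_v(c)\ge\frac{\lambda\|v\|_1^2}{2h_j^2}.$$

*Proof.* Fix $q\in\mathbb R^K$, and put $\eta(t)=\hat\eta-t\sum_lq_l1_{\mathcal G_l}$. For small $|t|$, this vector is feasible and has the same ordered groups as $\hat\eta$. Therefore

$$\Gamma_{c+tv}(\eta(t))=\Gamma_c(\hat\eta)-t\sum_lq_lA_l+t\|v\|_1(\delta_j-tq_j).$$

Let $P=\sum_lq_lX_{\mathcal G_l}X_{\mathcal G_l}^\top$. Then $M(\eta(t))=M-tP$ and $Pu=Zq$. Proposition 4.1 gives $u^\top Pu=\sum_lq_lA_l$. Expanding the inverse, we obtain

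$$J(\eta(t))=J(\hat\eta)+t\sum_lq_lA_l+t^2(Zq)^\top M^{-1}Zq+O(|t|^3).$$

Adding these expressions and using $M\succeq\lambda I$ gives

$$V(c+tv)\le V(c)+t\|v\|_1\delta_j-t^2\Big(\|v\|_1q_j-\frac{\|Zq\|_2^2}\lambda\Big)+O(|t|^3).$$

Sum the inequalities for $t$ and $-t$. This shows that $\mathcal D_v(c)\ge2(\|v\|_1q_j-\|Zq\|_2^2/\lambda)$. For any $q_j$, the other entries of $q$ can be chosen so that $\|Zq\|_2=|q_j|h_j$. Taking the supremum over $q_j$ proves the claim, including the case $h_j=0$. □

*Proof of Theorem 5.1 continued.* Apply Proposition 4.3. On $\mathcal E$, use the rank intervals of the groups and $H_j=\lambda/(2h_j^2)$. Outside $\mathcal E$, use no intervals. We obtain

$$\mathbb E\Big[1_{\mathcal E}\sum_j\frac{A_j}{h_j^2}\Big]\le\frac{34B}{\lambda\gamma},\qquad\mathbb E\Big[1_{\mathcal E}\sum_j\frac{m_jA_j}{h_j^2}\Big]\le\frac{2\kappa B}{\lambda\gamma}.\tag{10}$$

Since $\|z_j\|_2^2\le(\sum_{i\in\mathcal G_j}|\theta_i|)^2\le m_jA_j$, the second bound in (8) follows.

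For the first, let $W$ be the $|S|\times K$ matrix whose $j$-th column equals $\theta/\sqrt{A_j}$ on $\mathcal G_j$ and zero elsewhere. Its columns are orthonormal. By interlacing, the $l$-th largest eigenvalue of $\Sigma=W^\top X_S^\top X_SW$ is at most $\nu_l$. The matrix $\Sigma$ is the Gram matrix of the vectors $z_j/\sqrt{A_j}$. By (10), it is almost surely invertible on $\mathcal E$, and the Schur complement formula gives $(\Sigma^{-1})_{jj}=A_j/h_j^2$. Thus

$$\sum_{l\le K}\frac1{\nu_l}\le\operatorname{tr}\Sigma^{-1}=\sum_j\frac{A_j}{h_j^2},\tag{11}$$

and (10) completes the proof. □

### 5.2 Proof of Corollary 5.2

*Proof.* 1. By (10), (11) and Markov's inequality, $\operatorname{tr}\Sigma^{-1}<1/\tau$ with probability at least $1-\alpha$. On this event every eigenvalue of $\Sigma$ exceeds $\tau$, and hence so do $\nu_1,\dots,\nu_K$. This gives the count of ties. If each variable of $T$ forms its own group, then $X_T^\top X_T$ is a principal submatrix of $\Sigma$ after changing the signs of some columns of $X_T$. All its eigenvalues then exceed $\tau$.

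2\. Apply Markov's inequality to the second bound in (8), at the level $1/(1-\rho^2)$. □

### 5.3 Proof of Theorem 5.3

*Proof.* The span of $Z$ has dimension at most $K$, so the first inequality in (9) follows from the Eckart–Young theorem. For the second, regard $\theta_i$ as a function of $y$, and let $\dot\theta_i$ be its derivative in the direction $x_i$.

**Lemma 5.B.** *Each $\theta_i$ is Lipschitz. For almost every $y$ and every $i\le d$,*

$$\dot\theta_i\ge\frac{\operatorname{dist}(x_i,\operatorname{span}Z)^2}{\|M\|}.$$

*Proof.* Optimality in (1) gives $X^\top u\in\partial\Omega_{\mathcal S}(\hat w)$. For two responses $y$ and $y'$, monotonicity of the subdifferential gives $(u-u')^\top X(\hat w-\hat w')\ge0$. Hence $\lambda\|u-u'\|_2^2\le(u-u')^\top(y-y')$, and $u$ is Lipschitz.

We use $C^1$ cell decomposition [17, Chapter 7]. Given a semialgebraic map on $\mathbb R^n$ and finitely many semialgebraic sets, there is a finite partition into cells, compatible with those sets, on each of which the map is $C^1$. Cells that are not open have measure zero. Apply this to $y\mapsto\hat\eta$ and to the sets on which the ordered groups are fixed. Near almost every $y$, the groups are then constant and the levels $\delta_j$ are $C^1$.

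At such a point, differentiate the identities

$$y=\lambda u+\sum_j\delta_jX_{\mathcal G_j}X_{\mathcal G_j}^\top u,\qquad\|X_{\mathcal G_j}^\top u\|_2^2=A_j$$

in the direction $x_i$. This gives $x_i=M\dot u+Z\dot\delta$ and $Z^\top\dot u=0$. Therefore

$$\dot\theta_i=x_i^\top\dot u=\dot u^\top M\dot u=(x_i-Z\dot\delta)^\top M^{-1}(x_i-Z\dot\delta),$$

which implies the claim. □

*Proof of Theorem 5.3 continued.* Write $y=\mu+\sigma g$ with $g$ standard Gaussian, and let $\chi(t)=\operatorname{sign}(t)(|t|-\sqrt{c_s})_+$. The function $\chi(\theta_i)$ is Lipschitz. Almost everywhere, its derivative in the direction $x_i$ is $1\{|\theta_i|\ge\sqrt{c_s}\}\dot\theta_i$. The case $|\theta_i|=\sqrt{c_s}$ is included because the gradient of a Lipschitz function vanishes almost everywhere on each level set. Stein's identity gives

$$\mathbb E\sum_i1\{|\theta_i|\ge\sqrt{c_s}\}\,\dot\theta_i=\frac1\sigma\,\mathbb E\sum_i\chi(\theta_i)\,x_i^\top g.\tag{12}$$

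By Lemma 5.B, every term on the left is nonnegative. On $\mathcal E$, Proposition 4.1 gives $|\theta_i|\ge\sqrt{c_s}$ for all $i\in S$. The left side of (12) is thus at least $1/L$ times the middle term of (9).

For the right side, let $T=\{i:\theta_i^2>c_s\}$. Proposition 4.1 gives

$$\sum_i|\chi(\theta_i)|\le\sum_{i\in T}\frac{\theta_i^2-c_s}{2\sqrt{c_s}}\le\sum_{k\le|T|}\frac{c_k-c_s}{2\sqrt{c_s}}\le\frac{\Delta_s}{2\sqrt{c_s}}.$$

The bound $\mathbb E\max_i|x_i^\top g|\le\sqrt{2\log2d}$ now yields (9). □

### 5.4 Proof of Corollary 5.4

*Proof.* We may assume that $S\ne\emptyset$. If the upper bound on $K$ fails, then $\nu_K\le\tau_-$. Condition on $y$ with $\|y\|_2\le Y$. Since $\gamma\ge C$, Theorem 5.1 and Markov's inequality bound the probability of this failure on $\mathcal E$ by $\alpha$.

If the lower bound fails, then $\nu_{K+1}>\tau_+$. Condition on $c$. We have $c_s\ge1$ and $\Delta_s\le s^2C$. By Proposition 4.1, we may take $L=Y^2/\lambda$ in Theorem 5.3. Markov's inequality again gives probability at most $\alpha$. □

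### 5.5 Proof of Corollary 5.5

*Proof.* Suppose that $\|y\|_2\le Y$ and $1\le|S|\le s$. We first repeat the argument for (2), allowing ties with other variables. If $i$ and $j$ lie in one class and $\hat\eta_i>\hat\eta_j$, then Proposition 4.1 gives

$$C\le\theta_i^2-\theta_j^2\le\|x_i+x_j\|_2\|x_i-x_j\|_2\|u\|_2^2\le\sqrt{4-4\rho_{ij}^2}\,\frac{Y^2}{\lambda^2}<C.$$

This is a contradiction, so every group is a union of classes.

If some group contains two classes, then $S$ contains $K+1\le s$ columns from distinct classes. By interlacing, $\nu_{K+1}\ge\phi$. Apply Markov's inequality to (9) with $L=Y^2/(\lambda c_s)$. □

### 5.6 Proof of Theorem 5.6

*Proof.* Put $u=(y-X\hat w)/\lambda$ and $\theta=X^\top u$. Perturbing $\hat w$ in the direction $\operatorname{sign}(\theta)1_T$ gives $\sum_{i\in T}|\theta_i|\le c_1+\dots+c_{|T|}$. Moving a level gives $z_j^\top u=A_j$. The inequality is therefore tight for $T=S$, and $|\theta_i|\ge c_{|S|}$ on $S$. Also, $\lambda\Gamma_c(|\hat w|)=\lambda u^\top(y-\lambda u)\le\|y\|_2^2/4$.

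The function $V(c)=\min_w\|y-Xw\|_2^2/(2\lambda)+\Gamma_c(|w|)$ is concave, and the decreasing rearrangement of $|\hat w|$ is a supergradient. Replacing the levels by $\delta-tq$ changes its first term by exactly $t\sum_lq_lA_l+t^2\|Zq\|_2^2/(2\lambda)$. The proof of Lemma 5.A therefore allows $H_j=\lambda/h_j^2$ in Proposition 4.3.

On $\mathcal E$ we have $A_j\ge m_jb_s$, and $\|z_j\|_2\le m_j$ always holds. Take the $j$-th column of $W$ to be $\operatorname{sign}(\hat w)/\sqrt{m_j}$ on $\mathcal G_j$. The argument for (11) then gives

$$\sum_{l\le K}\frac1{\nu_l}\le\sum_j\frac{m_j}{h_j^2}\le\frac{\sum_jA_jH_j}{\lambda b_s},\qquad\sum_j\frac1{1-R_j^2}\le\sum_j\frac{m_j^2}{h_j^2}\le\frac{\sum_jm_jA_jH_j}{\lambda b_s}.$$

Proposition 4.3 proves the first assertion.

For the second, argue as in Lemma 5.B. The map $u$ is Lipschitz, and the signs and ordered groups are constant near almost every $y$. Differentiating $y=\lambda u+Z\delta$ and $z_j^\top u=A_j$ gives $\dot\theta_i=\operatorname{dist}(x_i,\operatorname{span}Z)^2/\lambda$. Use (12) with the threshold $c_s$ in place of $\sqrt{c_s}$. Then $\sum_i|\chi(\theta_i)|\le\Delta_s$, which gives the stated bound. □

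## 6 Additional Examples

In this section $b_k=1+(d-k)C$, with $d\ge4$ and $0<C\le\min(1/d,1/20)$. We take $\lambda=1$ and $s=d$.

**Proposition 6.1.**

1. *(Theorem 5.1 is optimal.) Let $\varepsilon=1$, so that $\gamma=C$. For every $N\ge2$ there are $X$ and $y$ with $29N\le\|y\|_2\le31N$ such that both sums in (8) are at least $\|y\|_2^2/(2000\lambda^2\gamma)$, for every realization of the weights.*
2. *(The perturbation is needed.) Let $c=b$. For every $\tau>0$ there are $X$ and $y$ with $\|y\|_2\le17$ such that the unique solution consists of four singleton groups. Their pairwise correlations are at most $0.6$ in absolute value, and $\nu_4<\tau$.*
3. *(Theorem 5.3 is optimal up to a factor of order $\sqrt{\log d}$.) Let $c=b$, $X=I_d$ and $\sigma=1$. There are $\mu$ and $L$ such that the left side of (9) is at least $L\Delta_d/60$ for all sufficiently small $C$.*

### 6.1 Proof of Proposition 6.1

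*Proof.* The first two parts use the following certificate.

**Lemma 6.A.** *Let $x_1,\dots,x_k$ be linearly independent. Suppose that a vector $u$ satisfies $x_i^\top u=\sqrt{c_i}$ for $i\le k$ and $x_i^\top u=0$ for $i>k$. Suppose also that $y=u+\sum_{i\le k}\eta_i\sqrt{c_i}\,x_i$ with $\eta_1>\dots>\eta_k>0$. Then $\eta=(\eta_1,\dots,\eta_k,0,\dots,0)$ is the unique minimizer of (3).*

*Proof.* We have $M(\eta)u=y$, so $\nabla J(\eta)=-(c_1,\dots,c_k,0,\dots,0)$. For $\eta'\ge0$, convexity gives

$$J(\eta')+\Gamma_c(\eta')\ge J(\eta)+\Gamma_c(\eta)+\Big(\Gamma_c(\eta')-\sum_{i\le k}c_i\eta'_i\Big).$$

The bracket is at least $\sum_{i>k}c_i\eta_i'$. Thus $\eta$ is a minimizer, and every minimizer vanishes beyond index $k$. All minimizers have the same fit, by strict convexity of the loss in the fit. Linear independence then gives uniqueness. □

*Proof of Proposition 6.1 continued.* In parts 1 and 2, all unspecified columns equal a unit vector in one additional coordinate.

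1\. Put $\omega=\sqrt C/N$, $a_1=\sqrt{1-N^{-2}}$ and $a_2=\sqrt{a_1^2-\omega^2}$, so that $0.99\le a_2/a_1\le1$. Let

$$x_1=(-a_1,0,1/N),\qquad x_2=(a_2,\omega,1/N),\qquad x_3=(a_2,-\omega,1/N),$$

$$y=N^2\Big(15\frac{a_2}{a_1}x_1+10x_2+5x_3\Big)=N\Big(0,\ 5\sqrt C,\ 15+15\frac{a_2}{a_1}\Big).$$

Every realization satisfies $1\le\sqrt{c_k}\le2$ for all $k$, and $0<\sqrt{c_k}-\sqrt{c_{k+1}}\le C$ for $k=1,2$. Let $u=\sum_{k\le3}p_kx_k$ solve $x_k^\top u=\sqrt{c_k}$ for $k\le3$. These equations give

$$|u_1|\le1,\qquad0<u_2\le\frac C{2\omega},\qquad N\le u_3\le2N.$$

In terms of $p$, this means

$$|a_2(p_2+p_3)-a_1p_1|\le1,\qquad0<p_2-p_3\le\frac{N^2}2,\qquad N^2\le p_1+p_2+p_3\le2N^2.$$

Hence $p_1$ and $p_2+p_3$ lie in $[0,2N^2]$, and every $p_k$ lies in $[-N^2/4,2N^2]$. Write $y-u=\sum_kw_kx_k$. Then

$$w_1\ge12.85N^2,\qquad8N^2\le w_2\le10.25N^2,\qquad3N^2\le w_3\le5.25N^2.$$

Thus $w_k/w_{k+1}>1+C\ge\sqrt{c_k/c_{k+1}}$ for $k=1,2$. Lemma 6.A, with $\eta_k=w_k/\sqrt{c_k}$, gives three singleton groups. Since $\|x_2-x_3\|_2=2\omega$, we have $\nu_3\le2\omega^2$, and $1-R_j^2\le4\omega^2$ for $j=2,3$. Both sums are at least $N^2/(2C)\ge\|y\|_2^2/(2000C)$.

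2\. Let $e_0,\dots,e_3$ be orthonormal, and let $0<\omega<1$. Put

$$f_1=e_1,\qquad f_2=-e_1,\qquad f_3=e_2,\qquad f_4=-\sqrt{1-\omega^2}\,e_2+\omega e_3,$$

$$x_k=\frac{\sqrt{c_k}}2e_0+\sqrt{1-\frac{c_k}4}\,f_k,\qquad y=2e_0+\sum_{k\le4}(5-k)\sqrt{c_k}\,x_k.$$

The four columns are linearly independent, and $\|y\|_2\le2+10\sqrt2<17$. Lemma 6.A applies with $u=2e_0$. As $\omega\to0$, the columns converge to four vectors in a three-dimensional space, so $\nu_4\to0$. Since $1\le c_k\le2$, their limiting correlations lie in $[-1/2,1/2]$.

3\. Let $\mu=(m,\dots,m)$. Choose $m\ge4$ so large that $y\in[m/2,3m/2]^d$ with probability at least $1/2$, and put $L=3m/2$. Here $y_i=(1+\hat\eta_i)\theta_i$ and $|\theta_i|\le\sqrt{c_1}<2$. On the cube, every variable is therefore selected, $\theta_i\ge1$, and $\|M\|\le L$.

If there is no tie, the variable of rank $k$ has $\theta_i=\sqrt{c_k}$. The ratio of the larger to the smaller of any two coordinates of $y$ then exceeds $\sqrt{1+C/2}\ge1+C/5$. So on the cube, there is a tie whenever $|y_i-y_j|\le mC/10$ for some $i\ne j$.

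Let $\varphi$ be the standard normal density. For a given pair, as $C\to0$, the probability that $y$ lies in the cube and satisfies this inequality is at least

$$(1+o(1))\,\frac12\cdot\frac{mC}5\int_{-2}^2\varphi^2.$$

The integral exceeds $1/4$. The probability that two different pairs both satisfy the inequality is $O(C^2)$. By Bonferroni's inequality, for small $C$ a tie occurs on $\mathcal F$ with probability at least $\binom d2mC/40=L\Delta_d/60$. Finally, $\sum_{l>K}\nu_l=|S|-K$ when $X=I_d$. □
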